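# Existence and Nonexistence of Globally Efficient Solutions for Preinvex Vector Equilibrium Problems with an Arbitrary Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether cone-preinvexity, with no condition on the kernel, guarantees a globally efficient solution of a constrained vector equilibrium problem. The domain is compact, the data are continuous, and the ordering cone has a strictly positive functional. The answer is yes if the domain is convex and the data are Gateaux differentiable, the bifunction only on the diagonal. The derivatives need not vary continuously. Without differentiability the answer is no: Ky Fan's inequality fails on a ball in $\mathbb R^3$ for a Lipschitz bifunction whose sections are preinvex with respect to one kernel. It also fails for a variational inequality on a compact invex set. For problems with a common kernel, we determine exactly which sets of finite multiplicities of undominated points force existence.

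## 1. Introduction

In what follows, $X$ is a real Hausdorff locally convex space, and $Y\ne\{0\}$ and $Z$ are real Hausdorff topological vector spaces. The cones $C\subset Y$ and $K\subset Z$ are pointed and convex and have nonempty interiors. We assume that $K$ is closed and that the set $C^{+i}$ of continuous linear functionals that are positive on $C\setminus\{0\}$ is nonempty. Let $D\subset X$, $g:D\to Z$ and $F:D\times D\to Y$ be given, with $F(x,x)=0$, and suppose that

$$A=\{x\in D: g(x)\in -K\}\neq\emptyset. \tag{1.1}$$

We study the problem of finding a *globally efficient solution*, that is, a point $\bar x\in A$ such that

$$F(\bar x,y)\notin -H\setminus\{0\},\quad \forall y\in A, \tag{VEPC}$$

for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$.

Gong [1] characterized properly efficient solutions of cone-convex equilibrium problems by multipliers. Qiu [2] obtained a multiplier rule for (VEPC) when $F(\bar x,\cdot)$ and $g$ are cone-preinvex, and a Kuhn-Tucker condition when they are also Gateaux differentiable at $\bar x$. A feature of [2] is that the kernel $\eta$ is arbitrary. These results test a given point, and they lead to a question. If their hypotheses hold at every point of a compact set, must some point pass the test?

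For convex problems the answer is given by Fan's inequality [3]. The existence theorems involving a kernel that we know of place extra conditions on it, such as continuity together with affinity or convexity in one argument; see Parida et al. [4] and Yang and Chen [5]. Another common restriction is Condition C of Mohan and Neogy [6]; see also the critique by Zălinescu [7]. Abstract versions of Fan's inequality use contractible sets or barycentric maps, as in Horvath [8] and Conger et al. [9]. If the derivative depends continuously on the point, one can instead solve a variational inequality by the theorem of Hartman and Stampacchia [10]. The hypotheses of [2] include none of these conditions.

We answer the question for continuous data on a compact domain.

Firstly, a solution exists if $D$ is convex and the preinvexity and differentiability hypotheses of [2] hold at every point, with linear derivatives (Theorem 3.2). No continuity of the derivative or of the kernel is needed, and $A$ may be nonconvex.

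Secondly, differentiability cannot be omitted, even for a scalar Lipschitz problem on a ball in $\mathbb R^3$ with a common kernel (Theorem 4.4). Nor can convexity of $D$ be replaced by invexity, even when $F(x,\cdot)$ is affine (Theorem 5.1).

Thirdly, we find two sharp substitutes for both hypotheses when the kernel is common to all sections. Dependence on $x$ through one real parameter guarantees existence, while dependence through two does not. A set of finite multiplicities, in the sense of Definition 2.3, guarantees existence exactly when it contains at most one integer greater than $1$ (Theorems 3.5 and 4.5).

Some of the ideas are classical. Passing to the convex hull of a set of improvements is familiar from Shafer and Sonnenschein [11]. The special role of set-valued maps with "one or $n$" values goes back to O'Neill [12], and continuous finite-valued self-maps of a disc without fixed points are known (see [12, 13]). The main step in our counterexamples is to realize such a map as the minimizer map of functions that are preinvex with respect to one kernel.

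## 2. Preliminaries and Definitions

A *kernel* on $D$ is any mapping $\eta:D\times D\to X$ such that $x+t\eta(y,x)\in D$ for all $x,y\in D$ and $t\in[0,1]$. The set $D$ is then called *invex* with respect to $\eta$.

**Definition 2.1** (see [2, 14]). A mapping $f:D\to Y$ is *$C$-preinvex* with respect to $\eta$ if

$$(1-t)f(x)+tf(y)-f(x+t\eta(y,x))\in C,\quad \forall x,y\in D,\ t\in[0,1]. \tag{2.1}$$

When $C=\mathbb R_+$ we say that $f$ is *preinvex*.

For a fixed kernel, real preinvex functions are stable under addition of constants, nonnegative combinations, pointwise limits, and composition with nondecreasing convex functions.

**Definition 2.2.** Let $D$ be convex and $x\in D$. A mapping $f:D\to Y$ is *Gateaux differentiable* at $x$ if there is a continuous linear mapping $f'_x:X\to Y$ such that

$$\lim_{t\downarrow0}\frac{f(x+t(y-x))-f(x)}{t}=f'_x(y-x),\quad\forall y\in D. \tag{2.2}$$

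A function $h:D\to\mathbb R$ is *subdifferentiable* at $x$ if there is $\ell\in X^*$ such that

$$\ell(y-x)\le\liminf_{t\downarrow0}\frac{h(x+t(y-x))-h(x)}{t},\quad\forall y\in D. \tag{2.3}$$

Linearity of the derivative is not stated in [2], but it is required here.

For $\varphi\in C^{+i}$, we call $\bar x\in A$ a *$\varphi$-solution* if $\langle\varphi,F(\bar x,y)\rangle\ge0$ for all $y\in A$. Every $\varphi$-solution is globally efficient: take $H=\{\varphi>0\}\cup\{0\}$. Every globally efficient solution is *weakly efficient*, meaning that $F(\bar x,A)$ does not meet $-\operatorname{int}C$.

**Definition 2.3.** Fix $\varphi\in C^{+i}$ and put $G=\langle\varphi,F\rangle$ on $A\times A$. A point $y'\in A$ *dominates* $y\in A$ if $G(\cdot,y')\le G(\cdot,y)$ and these two functions differ. The *class* of $y$ is

$$[y]=\{y'\in A: G(\cdot,y')=G(\cdot,y)\}. \tag{2.4}$$

The *multiplicities* of the problem for $\varphi$ are the cardinalities of the classes of undominated points.

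We use two fixed point theorems.

**Lemma 2.4** (see [15]). *Let $D\subset X$ be nonempty, compact and convex. A set-valued map of $D$ into itself with closed graph and nonempty convex values has a fixed point.*

**Lemma 2.5** (see [16]). *Let $\Delta$ be a simplex and let $\Delta^n/S_n$ be its space of unordered $n$-tuples. For every continuous mapping $\Delta\to\Delta^n/S_n$, some point of $\Delta$ is an entry of its own image.*

## 3. Existence of Solutions

We begin with a scalar result. Its proof uses the set of endpoints of good segments. This set has a closed graph even when the derivative does not.

**Lemma 3.1.** *Assume that* (i) *$D$ is compact and convex;* (ii) *$G:D\times D\to\mathbb R$ is continuous and $G(x,x)=0$;* (iii) *for each $x\in D$, the function $G(x,\cdot)$ is preinvex with respect to some kernel $\eta_x$ and is subdifferentiable at $x$. Then there is $\bar x\in D$ with $G(\bar x,y)\ge0$ for all $y\in D$.*

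*Proof.* The function $m(x)=\min_{y\in D}G(x,y)$ is continuous. Define

$$\Xi(x)=\{y\in D: G(x,x+t(y-x))\le t\,m(x),\ \forall t\in[0,1]\}. \tag{3.1}$$

If $y^*$ minimizes $G(x,\cdot)$, then $x+\eta_x(y^*,x)\in\Xi(x)$. Thus $\Xi$ has nonempty values. Its graph is closed because $G$ and $m$ are continuous.

Let $\Gamma(x)$ be the closed convex hull of $\Xi(x)$. Suppose that $y\notin\Gamma(x)$, and choose $\xi\in X^*$ and $c\in\mathbb R$ with $\xi<c$ on $\Xi(x)$ and $\xi(y)>c$. Since $D$ is compact and $\Xi$ has closed graph, $\xi<c$ on $\Xi(x')$ for all $x'$ near $x$. For these $x'$ we have $\xi\le c$ on $\Gamma(x')$. Hence $\Gamma$ has closed graph, and Lemma 2.4 gives $\bar x\in\Gamma(\bar x)$.

Let $\ell$ satisfy (2.3) for $G(\bar x,\cdot)$ at $\bar x$. By (3.1),

$$\ell(y-\bar x)\le m(\bar x) \tag{3.2}$$

for all $y\in\Xi(\bar x)$, and hence for all $y\in\Gamma(\bar x)$. Taking $y=\bar x$ gives $m(\bar x)\ge0$. □

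**Theorem 3.2.** *Assume that* (i) *$D$ is compact and convex, and $F$ and $g$ are continuous;* (ii) *for each $x\in D$, there is a kernel with respect to which $F(x,\cdot)$ is $C$-preinvex and $g$ is $K$-preinvex;* (iii) *for each $x\in D$, both $F(x,\cdot)$ and $g$ are Gateaux differentiable at $x$. Then* (VEPC) *has a $\varphi$-solution for every $\varphi\in C^{+i}$. In particular, it has a globally efficient solution.*

*Proof.* Fix $k_0\in\operatorname{int}K$, and let $\gamma$ be the Minkowski functional of the convex neighborhood $k_0-K$ of zero. It is continuous, sublinear and $K$-nondecreasing, and it vanishes exactly on $-K$. For $j=1,2,\dots$, put

$$G_j(x,y)=\langle\varphi,F(x,y)\rangle+j\,[\gamma(g(y))-\gamma(g(x))]. \tag{3.3}$$

By (ii), $G_j(x,\cdot)$ is preinvex.

Fix $x\in D$. By the Hahn-Banach theorem there is a linear functional $\psi\le\gamma$ with $\psi(g(x))=\gamma(g(x))$. It is continuous and belongs to the dual cone $K^*$. Moreover,

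$$G_j(x,y)\ge\langle\varphi,F(x,y)\rangle+j\langle\psi,g(y)-g(x)\rangle,\quad\forall y\in D. \tag{3.4}$$

The right side vanishes at $y=x$ and is Gateaux differentiable there. Thus $G_j(x,\cdot)$ is subdifferentiable at $x$.

Lemma 3.1 gives $x_j\in D$ with $G_j(x_j,\cdot)\ge0$. In particular,

$$0\le j\,\gamma(g(x_j))\le\langle\varphi,F(x_j,y)\rangle,\quad\forall y\in A. \tag{3.5}$$

The last term is bounded, so $\gamma(g(x_j))\to0$. Any cluster point of $(x_j)$ therefore lies in $A$, and by (3.5) it is a $\varphi$-solution. □

The proof also works if (iii) is weakened to subdifferentiability at $x$ of $\langle\varphi,F(x,\cdot)\rangle$ and of $\langle\psi,g\rangle$ for all $\psi\in K^*$.

**Corollary 3.3.** *Assume that the hypotheses of Theorem 3.2 hold and that $g(x_0)\in-\operatorname{int}K$ for some $x_0\in D$. Then for every $\varphi\in C^{+i}$ there are $\bar x\in A$ and $\psi\in K^*$ such that $\langle\psi,g(\bar x)\rangle=0$ and*

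$$\langle\varphi,F'_{\bar x}(\bar x,y-\bar x)\rangle+\langle\psi,g'_{\bar x}(y-\bar x)\rangle\ge0,\quad\forall y\in D, \tag{3.6}$$

*where $F'_{\bar x}(\bar x,\cdot)$ is the derivative of $F(\bar x,\cdot)$ at $\bar x$.*

*Proof.* Take a $\varphi$-solution $\bar x$, and apply [2, Corollary 3.2] to the scalar bifunction $\langle\varphi,F\rangle$. Under preinvexity and the Slater condition, that result provides $\psi\in K^*$ such that $\langle\psi,g(\bar x)\rangle=0$ and $\bar x$ minimizes $\langle\varphi,F(\bar x,\cdot)\rangle+\langle\psi,g\rangle$ on $D$. Differentiation gives (3.6). □

Replacing $y$ by $\bar x+\eta(y,\bar x)$ in (3.6), we see that the Kuhn-Tucker system of [2, Theorem 3.4] is solvable.

**Remark 3.4.** Theorem 3.2 does not follow from the first-order inequality that makes the Kuhn-Tucker condition sufficient. On $D=[-1,1]$, let

$$G(x,y)=\begin{cases}y-x,&x\ge0,\\[2pt] y-x-\dfrac{2x^2(y-x)}{x^2+(y-x)^2},&x<0.\end{cases} \tag{3.7}$$

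The fraction is bounded by $|x|$, so $G$ is continuous. Each $G(x,\cdot)$ is smooth, and $\partial_yG(x,x)$ equals $1$ for $x\ge0$ and $-1$ for $x<0$. The inequality $G(x,y)\ge\partial_yG(x,x)\,\eta(y,x)$ holds with the kernel $\eta(y,x)=y-x$ for $x\ge0$ and $\eta(y,x)=1$ for $x<0$. Nevertheless $\min_yG(x,y)<0$ for every $x$.

We now drop both differentiability and the convexity of $D$.

**Theorem 3.5.** *Assume that* (i) *$D$ is compact, and $F$ and $g$ are continuous;* (ii) *$g$ is $K$-preinvex and every $F(x,\cdot)$ is $C$-preinvex, all with respect to one kernel $\eta$. Let $\varphi\in C^{+i}$ and $G=\langle\varphi,F\rangle$ on $A\times A$. Then a $\varphi$-solution exists in each of the following cases.*

(a) *There is a continuous $\beta:A\to\mathbb R$ such that $G(x,\cdot)-G(x',\cdot)$ is constant whenever $\beta(x)=\beta(x')$.*

(b) *For some positive integer $n$, every multiplicity for $\varphi$ is $1$ or $n$.*

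(c) *$\eta(y,\cdot)$ is continuous for every $y$.*

Case (c) follows from the classical argument for generalized convexities (compare [8]) and is included for comparison.

*Proof.* The set $A$ is compact and invex with respect to $\eta$. The mapping $x\mapsto G(x,\cdot)$ is continuous for the supremum norm. By compactness, it suffices to show that $\sup_x\min_yG(x,y)\ge0$. Fix $y_0\in A$ and $\varepsilon>0$.

*Case* (a). Put $h_{\beta(x)}=G(x,\cdot)-G(x,y_0)$. This defines a continuous mapping $s\mapsto h_s$ on the compact set $\beta(A)$. Extend it affinely across the gaps to the smallest interval $I$ containing $\beta(A)$. The extension is continuous, and every $h_s$ is preinvex.

Choose a partition $s_0<\dots<s_k$ of $I$ such that $\|h_s-h_{s'}\|_\infty\le\varepsilon$ on each subinterval. Start from a minimizer $x_0$ of $h_{s_0}$. Given $x_{i-1}$, take a minimizer $y_i$ of $h_{s_i}$ and set $x_i=x_{i-1}+\eta(y_i,x_{i-1})$. Then $x_i$ minimizes $h_{s_i}$, and $h_{s_i}\le h_{s_i}(x_{i-1})$ on $[x_{i-1},x_i]$.

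Let $\sigma:I\to A$ traverse this segment during $[s_{i-1},s_i]$. For $s$ in that subinterval,

$$h_s(\sigma(s))\le h_{s_i}(x_{i-1})+\varepsilon\le\min h_{s_{i-1}}+2\varepsilon\le\min h_s+3\varepsilon. \tag{3.8}$$

By the intermediate value theorem, $\beta(\sigma(s))=s$ for some $s$. At $x=\sigma(s)$ we obtain $G(x,y)=h_s(y)-h_s(x)\ge-3\varepsilon$ for all $y\in A$.

*Case* (b). A partition of unity gives points $x_1,\dots,x_k\in A$ and a continuous mapping $\beta$ from $A$ to the unit simplex $\Delta\subset\mathbb R^k$ such that

$$\Big|G(x,y)-\sum_i\beta_i(x)G(x_i,y)\Big|\le\varepsilon,\quad\forall x,y\in A. \tag{3.9}$$

Choose $z_1,z_2,\ldots\in A$ so that the functions $G(z_j,\cdot)$ are dense in the compact metric space $\{G(z,\cdot):z\in A\}$. For $\lambda\in\Delta$, define the continuous preinvex function

$$h_\lambda=\sum_i\lambda_iG(x_i,\cdot)+\varepsilon r,\qquad r=\sum_{j\ge1}2^{-j}\exp G(z_j,\cdot), \tag{3.10}$$

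and let $M(\lambda)$ be its set of minimizers.

Every point of $M(\lambda)$ is undominated, because domination strictly decreases $r$. If $y,y'\in M(\lambda)$ belonged to different classes, then $G(z_j,y)\ne G(z_j,y')$ for some $j$. Strict convexity of the exponential would then make $h_\lambda$ smaller than its minimum at $y+\frac12\eta(y',y)$. Since $h_\lambda$ is constant on classes, $M(\lambda)$ is exactly one undominated class. It therefore has $1$ or $n$ points.

Regard $M(\lambda)$ as an unordered $n$-tuple, repeating a single point $n$ times. We claim that this tuple is continuous in $\lambda$. When $M(\lambda)$ is a singleton, this follows from upper semicontinuity of the set of minimizers.

Otherwise write $M(\lambda)=\{b_1,\dots,b_n\}$, and take arbitrarily small disjoint open neighborhoods $U_i$ of the $b_i$ in $A$. For some $\delta>0$,

$$\{h_\lambda\le\min h_\lambda+\delta\}\subset U_1\cup\dots\cup U_n. \tag{3.11}$$

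Let $\|h_{\lambda'}-h_\lambda\|_\infty\le\delta/2$ and $y\in M(\lambda')$. On the segment from $b_i$ to $b_i+\eta(y,b_i)$ we have $h_{\lambda'}\le h_{\lambda'}(b_i)$. The segment thus lies in the left side of (3.11), and by connectedness it lies in $U_i$. Its endpoint belongs to $M(\lambda')$. Hence each $U_i$ contains a point of $M(\lambda')$, and necessarily exactly one. This proves the claim.

Apply $\beta$ to each entry of the tuple. Lemma 2.5 gives $\lambda$ and $x\in M(\lambda)$ with $\beta(x)=\lambda$. Using (3.9) at $(x,y)$ and at $(x,x)$, we obtain

$$G(x,y)\ge-\varepsilon(2+\max r),\quad\forall y\in A. \tag{3.12}$$

As $r$ does not depend on $\varepsilon$, this case is proved.

*Case* (c). Suppose that there is no $\varphi$-solution. Then there are $\delta>0$, points $y_1,\dots,y_k\in A$ and a continuous $\beta:A\to\Delta$ with $\sum_i\beta_i(x)G(x,y_i)\le-\delta$ for all $x$. For $\lambda\in\Delta$, set $\sigma_0=y_0$ and

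$$\sigma_i=\sigma_{i-1}+\frac{\lambda_i}{\varepsilon+\lambda_1+\dots+\lambda_i}\,\eta(y_i,\sigma_{i-1}). \tag{3.13}$$

Then $\sigma_k$ is continuous in $\lambda$, and induction gives

$$(1+\varepsilon)G(x,\sigma_k)\le\varepsilon G(x,y_0)+\sum_i\lambda_iG(x,y_i).$$

Take a Brouwer fixed point $\lambda$ of $\beta\circ\sigma_k$ and put $x=\sigma_k(\lambda)$. We get $0\le\varepsilon\max G-\delta$, which is false for small $\varepsilon$. □

## 4. Problems without Solutions

Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb D$ be the closed unit disc, $\mathbb T$ its boundary, and $\Pi$ the metric projection onto $\mathbb D$. Let $B$ be a closed equilateral triangle circumscribed about $\mathbb D$, with vertices $a_1,a_2,a_3$. Thus $|u|\le2$ on $B$.

**Definition 4.1.** Let $S$ map $B$ to the nonempty finite subsets of $\mathbb T\times\mathbb R^k$, where $k\ge0$, and let its graph be compact. We call $S$ *admissible* if the following hold.

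(i) There are $\delta,L>0$ such that, whenever $s\in S(u)$, the map $S$ has a $C^2$ selection on $\{v\in B:|v-u|\le\delta\}$ that takes the value $s$ at $u$ and has first and second derivatives bounded by $L$.

(ii) For $u\in\mathbb T$, every point of $S(u)$ has first coordinate $u$.

**Lemma 4.2.** (1) *There is an admissible map with $k=0$ whose values have at most three points.*

(2) *For all integers $2\le m<n$, there is an admissible map each of whose values has exactly $m$ or $n$ points.*

*Proof.* By a *system* we mean a finite list of smooth loops $\mathbb T\to\mathbb T\times\mathbb R^k$. Its *trace* assigns to $\zeta\in\mathbb T$ the set of values of the loops at $\zeta$. Its *degree vector* lists the degrees of their first coordinates.

Suppose that we have a finite sequence of smooth homotopies of systems with the following properties:

- the first starts at a system of constant loops;
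- the end of each has the same trace as the start of the next;
- the last ends at a system whose first coordinates all equal $\zeta$.

Run these homotopies radially over consecutive concentric annuli filling $\mathbb D$, the first annulus being a disc. Keep them stationary near the center and near each boundary circle, and keep the last system for $|u|\ge1$. Let $S(u)$ be the resulting trace.

Each loop of each homotopy gives a smooth selection of $S$ on its annulus. It extends to a slightly larger annulus, because the neighboring homotopies are stationary there and have the same trace. These finitely many selections cover the graph of $S$, so $S$ is admissible. It remains to find the homotopies.

(1) Choose disjoint arcs $I_1,I_2,I_3$ and smooth maps $w_j:\mathbb T\to\mathbb T$ of degree one, with $w_j=1$ outside $I_j$. At every point at most one $w_j$ differs from $1$. Hence

$$\{\zeta^{-1}w_1,\ \zeta^{-1}w_2,\ \zeta^{-1}w_3\}=\{\zeta^{-1}w_2w_3,\ \zeta^{-1}w_1w_3,\ \zeta^{-1}w_1w_2\} \tag{4.1}$$

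for every $\zeta$. The loops on the left have degree zero, so they are homotopic to constants. Those on the right have degree one, so they are homotopic to the identity. These two homotopies suffice.

(2) We use systems of $n$ loops in $\mathbb T\times\mathbb R^m\times\mathbb R^n\times\mathbb R^n$, and write $e_l$ for standard basis vectors. Call a system *good* if its last coordinate is zero and its trace always has $m$ or $n$ points.

Two good systems with the same degree vector are joined by a homotopy whose traces have $m$ or $n$ points. Indeed, first move the last coordinate of the $l$th loop linearly to $e_l$, which separates all $n$ loops at once. Then deform the other coordinates, and finally move the last coordinate back to zero. Thus it suffices to pass from the degree vector $(0,\dots,0)$ to $(1,\dots,1)$ using pairs of good systems with equal traces. The initial and final systems may be taken as $(1,0,e_l,0)_l$ and $(\zeta,0,e_l,0)_l$.

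Firstly, any integer can be transferred between two entries $i,j$ of the degree vector. Choose a surjection $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$ with $\pi(i)=\pi(j)$. Choose a smooth $\chi\ge0$ on $\mathbb T$ that vanishes exactly on two disjoint nondegenerate closed arcs. If the maps $w_l:\mathbb T\to\mathbb T$ are smooth and equal $1$ on those arcs, then

$$(w_l,\ e_{\pi(l)},\ \chi e_l,\ 0),\qquad l=1,\dots,n, \tag{4.2}$$

is a good system. Loops $i$ and $j$ coincide on both closed arcs. Interchanging them on one of the two complementary arcs therefore gives a smooth system with the same trace. The winding numbers of the $w_l$ on the complementary arcs can be prescribed freely, so both the initial degree vector and the transferred integer are arbitrary. Consequently we can pass between any two degree vectors with the same sum.

Secondly, the sum can be changed from $0$ to $n$. Consider the $m$ disjoint loops

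$$(\zeta^{n-1},e_1,0,0),\qquad(\zeta^{-1},e_l,0,0),\quad 2\le l\le m. \tag{4.3}$$

Form a list of length $n$ that contains the first loop once and each other loop at least once. Its degrees sum to $0$. Since $1\le m-1\le n-2$, there is also such a list containing the first loop exactly twice. Its degrees sum to $2(n-1)-(n-2)=n$. Both systems are good and have the same trace. □

We record how an admissible map lifts segments. Let $u,v\in B$, $b=|u-v|$ and $u_t=(1-t)u+tv$. Joining local selections, we obtain from any $s_0\in S(u)$ a path $s_t\in S(u_t)$, $0\le t\le1$, with

$$\operatorname{Lip}(s)\le Lb,\qquad\text{and, if }b\le\delta,\quad s\in C^2,\ \ |s''|\le Lb^2. \tag{4.4}$$

We shall also use the elementary bound

$$|\sigma_t-(1-t)\sigma_0-t\sigma_1|\le t(1-t)\min\Big\{2\operatorname{Lip}(\sigma),\ \tfrac12\sup|\sigma''|\Big\}, \tag{4.5}$$

where the second term is omitted if the path $\sigma$ is not $C^2$.

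The next lemma turns nearly straight lifts into exact preinvexity.

**Lemma 4.3.** *Put $\varepsilon=1/300$. Let $D\subset\mathbb R^N$ be compact and convex, let $p:D\to\mathbb R^2$ be $2$-Lipschitz, and let $\Sigma\subset D$ be compact with $p(\Sigma)=B$. Assume that*

(i) *for all $x,x'\in D$ and $t\in[0,1]$,*

$$|p((1-t)x+tx')-(1-t)p(x)-tp(x')|\le\varepsilon t(1-t)|x-x'|^2;$$

(ii) *for all $z_0\in\Sigma$ and $v\in B$, with $u=p(z_0)$, there are $z_t\in\Sigma$, $0<t\le1$, such that $p(z_t)=(1-t)u+tv$ and*

$$|z_1-z_0|\le2|u-v|,\qquad|z_t-(1-t)z_0-tz_1|\le\varepsilon t(1-t)|u-v|^2.$$

*For $a\in B$, define*

$$f_a(x)=|p(x)-a|^2+\rho(x),\qquad\rho(x)=\min_{z\in\Sigma}\big\{16|x-z|^2-|p(x)-p(z)|^2\big\}. \tag{4.6}$$

*Then the functions $f_a$ are Lipschitz and are preinvex with respect to one kernel. The set of minimizers of $f_a$ is $\Sigma\cap p^{-1}(a)$.*

*Proof.* The function $\rho$ is a minimum of uniformly Lipschitz functions. It vanishes on $\Sigma$, and $\rho(x)\ge12\operatorname{dist}(x,\Sigma)^2$. This proves everything except preinvexity.

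Given $x,y\in D$, let $z_0$ attain the minimum defining $\rho(x)$, and let $v$ be the point of $B$ nearest to $p(y)$. Take $z_t$ from (ii) and set

$$\eta(y,x)=z_1-x. \tag{4.7}$$

This is a kernel because $D$ is convex, and it does not depend on $a$. For $a\in B$,

$$f_a(z_1)=|v-a|^2\le|p(y)-a|^2=f_a(y)-\rho(y)\le f_a(y). \tag{4.8}$$

Write $u=p(z_0)$, $u_t=p(z_t)$, $P=p(x)$, $x_t=(1-t)x+tz_1$, $b=|u-v|\le4$, $d=|x-z_0|$ and $\tau=t(1-t)$. Consider the quadratic polynomial

$$Q(P,u)=|P-a|^2-|P-u|^2=2\langle u-a,P\rangle+|a|^2-|u|^2.$$

We have $f_a(x)=Q(P,u)+16d^2$ and $f_a(z_1)=Q(v,v)$. Using $z_t$ in the minimum defining $\rho(x_t)$ gives

$$f_a(x_t)\le Q(p(x_t),u_t)+16|x_t-z_t|^2. \tag{4.9}$$

We estimate the two terms. With $P_t=(1-t)P+tv$, expansion gives

$$Q(P_t,u_t)=(1-t)Q(P,u)+tQ(v,v)-\tau\big(b^2+2\langle u-v,P-u\rangle\big). \tag{4.10}$$

Since $|P-u|\le2d$, the last bracket is at least $b^2-4bd$. By (i), together with $|u_t-a|\le4$ and $|x-z_1|\le d+2b$,

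$$Q(p(x_t),u_t)-Q(P_t,u_t)\le8\varepsilon\tau(d+2b)^2\le\varepsilon\tau(16d^2+64b^2). \tag{4.11}$$

By (ii), $|x_t-z_t|\le(1-t)d+\varepsilon\tau b^2$. As $b\le4$ and $\tau\le1/4$,

$$\begin{aligned}16|x_t-z_t|^2&\le16(1-t)^2d^2+32\varepsilon\tau db^2+16\varepsilon^2\tau^2b^4\\&\le16(1-t)d^2-16\tau d^2+\varepsilon\tau(64d^2+65b^2).\end{aligned} \tag{4.12}$$

Combining (4.9)–(4.12), we obtain

$$f_a(x_t)\le(1-t)f_a(x)+tf_a(z_1)-\tau\big[b^2-4bd+16d^2-\varepsilon(129b^2+80d^2)\big]. \tag{4.13}$$

Because $4bd\le\frac12b^2+8d^2$ and $\varepsilon=1/300$, the square bracket is nonnegative. Together with (4.8), this proves preinvexity. □

**Theorem 4.4.** *There are a closed Euclidean ball $D\subset\mathbb R^3$, Lipschitz functions $h_1,h_2,h_3$ on $D$ that are preinvex with respect to one kernel, and a Lipschitz mapping $\beta$ from $D$ to the unit simplex of $\mathbb R^3$ such that*

$$G(x,y)=\sum_{i=1}^3\beta_i(x)\,\big(h_i(y)-h_i(x)\big) \tag{4.14}$$

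*satisfies $\min_{y\in D}G(x,y)<0$ for every $x\in D$.*

*Consequently, for $c\in\operatorname{int}C$ and $k_0\in\operatorname{int}K$, the data $F=Gc$ and $g\equiv-k_0$ satisfy the Slater condition and hypotheses* (i) *and* (ii) *of Theorems 3.2 and 3.5, but admit no weakly efficient solution.*

*Proof.* Take $S$ from Lemma 4.2(1). Let $R$ be a large integer and put $\nu=R^2$. Write points of $\mathbb R^3$ as $(\omega,\xi)\in\mathbb C\times\mathbb R$, and let $D$ be the ball of radius $R+2$ about the origin. Define

$$p(\omega,\xi)=\frac{|\omega|^2-R^2}{2R}+i\xi,\qquad r(u)=\sqrt{R^2+2R\operatorname{Re}u}, \tag{4.15}$$

$$\Sigma=\big\{(r(u)e^{i\theta},\operatorname{Im}u):u\in B,\ e^{i\nu\theta}\in S(u)\big\}. \tag{4.16}$$

Thus $\Sigma$ is the graph of $S$, repeated $\nu$ times around a large solid torus. It is a compact subset of $D$, and $p$ sends the point displayed in (4.16) to $u$. For large $R$, the map $p$ is $2$-Lipschitz on $D$, and it satisfies Lemma 4.3(i) with the constant $1/(2R)$.

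To check Lemma 4.3(ii), let $z_0=(r(u)e^{i\theta_0},\operatorname{Im}u)\in\Sigma$ and $v\in B$. Take a path $s_t$ as in (4.4) with $s_0=e^{i\nu\theta_0}$, and lift it continuously to $\theta_t$ with $e^{i\nu\theta_t}=s_t$. Then $\operatorname{Lip}(\theta)\le Lb/\nu$, and $|\theta''|\le Lb^2/\nu$ if $b\le\delta$. Put

$$z_t=(r(u_t)e^{i\theta_t},\operatorname{Im}u_t)=(r(u_t)e^{i\theta_0},\operatorname{Im}u_t)+\big(r(u_t)(e^{i\theta_t}-e^{i\theta_0}),0\big). \tag{4.17}$$

For large $R$, the first summand has speed at most $3b/2$ and second derivative $O(b^2/R)$. The second summand has Lipschitz constant $O(b/R)$, and it has second derivative $O(b^2/R)$ if $b\le\delta$. All implied constants depend only on $L$.

Apply (4.5) to each summand, using $b\le b^2/\delta$ when $b>\delta$. The deviation of $z_t$ from its chord is then at most $c_0\,t(1-t)b^2/R$, where $c_0$ depends only on $L$ and $\delta$. Also $|z_1-z_0|\le2b$ for large $R$. So Lemma 4.3 applies.

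Define the Lipschitz mapping

$$q:D\to\mathbb D,\qquad q(\omega,\xi)=-\Pi\big((2\omega/R)^\nu\big), \tag{4.18}$$

and put

$$G(x,y)=f_{q(x)}(y)-f_{q(x)}(x). \tag{4.19}$$

Let $h_i=f_{a_i}$, and let $\beta(x)$ be the barycentric coordinates of $q(x)$ in $B$. For fixed $x$, the function $f_{q(x)}-\sum_i\beta_i(x)h_i$ is constant. Hence $G$ has the form (4.14).

Suppose that $G(x,\cdot)\ge0$. Then $x$ minimizes $f_{q(x)}$, so $x\in\Sigma$ and $p(x)=q(x)$. Write $x$ as in (4.16). Since $r(u)\ge R/2$,

$$u=p(x)=q(x)=-e^{i\nu\theta}. \tag{4.20}$$

Thus $u\in\mathbb T$ and $-u\in S(u)$. This contradicts Definition 4.1(ii). The final assertion follows because $G(x,y)c\in-\operatorname{int}C$ whenever $G(x,y)<0$. □

Up to constants, the sections of (4.14) depend on $x$ through two real parameters. Hence $\mathbb R$ cannot be replaced by $\mathbb R^2$ in Theorem 3.5(a). That theorem also shows that three is the least possible number of functions in (4.14). We next show that Theorem 3.5(b) is exact.

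**Theorem 4.5.** *Let $\mathcal N$ be a set of positive integers. The following statements are equivalent.*

(1) *Every problem that satisfies hypotheses* (i) *and* (ii) *of Theorem 3.5, and whose multiplicities for some $\varphi\in C^{+i}$ all belong to $\mathcal N$, has a globally efficient solution.*

(2) *$\mathcal N$ contains at most one integer greater than $1$.*

*If* (2) *fails, there is an unconstrained scalar Lipschitz counterexample on a Euclidean ball. For $\mathcal N=\{1,2,3\}$, the ball can be taken in $\mathbb R^4$.*

*Proof.* Theorem 3.5(b) shows that (2) implies (1).

Conversely, suppose that $m,n\in\mathcal N$ with $2\le m<n$, and take $S$ from Lemma 4.2(2). For the last assertion, take $S$ from Lemma 4.2(1) instead. For small $\kappa>0$, put

$$\Sigma=\{(u,\kappa s):u\in B,\ s\in S(u)\}\subset\mathbb C\times\mathbb C\times\mathbb R^k. \tag{4.21}$$

Let $D$ be a closed ball about the origin containing $\Sigma$, and define

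$$p(u,\omega,\xi)=u,\qquad q(u,\omega,\xi)=-\Pi(\omega/\kappa). \tag{4.22}$$

The map $p$ is linear. By (4.4) and (4.5), the paths $z_t=(u_t,\kappa s_t)$ satisfy Lemma 4.3(ii) when $\kappa$ is small. So Lemma 4.3 applies, and we define $G$ by (4.19).

A solution would be a point $(u,\kappa s)\in\Sigma$ at which $p=q$. The first coordinate of $s$ would then be $-u$, so $u\in\mathbb T$. This contradicts Definition 4.1(ii).

It remains to compute the multiplicities. Since $q(D)=\mathbb D$, domination and classes are determined by the values $f_a(y)$ for $a\in\mathbb D$. If $y\notin\Sigma$, then $\rho(y)>0$, and (4.8) shows that $y$ is dominated. Every undominated class therefore lies in $\Sigma$. On $\Sigma$ we have $f_a(y)=|p(y)-a|^2$, so two points of $\Sigma$ are in the same class exactly when their images under $p$ agree. Each multiplicity is thus the cardinality of some $S(u)$ and belongs to $\mathcal N$. □

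**Remark 4.6.** By Theorem 3.5(c), no continuous kernel serves all sections in these examples. By Theorem 3.5(a), with $\beta(x)=x$, there is no counterexample with a common kernel and $D\subset\mathbb R$. We do not know whether there is one with $D\subset\mathbb R^2$.

## 5. Application

We apply the preceding results to variational inequalities and to noncooperative games. The first application shows that convexity of $D$ in Theorem 3.2 cannot be replaced by invexity, however smooth $F(x,\cdot)$ is.

**Theorem 5.1.** *There are a compact set $\widehat D\subset\mathbb R^6$ homeomorphic to a closed ball, a kernel $\widehat\eta$ on $\widehat D$, and a Lipschitz mapping $T:\widehat D\to\mathbb R^6$ with the following properties. Every function $z'\mapsto\langle Tz,z'-z\rangle$ is preinvex with respect to $\widehat\eta$, but no $z\in\widehat D$ satisfies*

$$\langle Tz,z'-z\rangle\ge0,\quad\forall z'\in\widehat D. \tag{5.1}$$

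*Proof.* Take $D$, $h=(h_1,h_2,h_3)$, $\beta$ and the kernel $\eta$ from Theorem 4.4. Choose $\mu>\max_i\max_Dh_i$, and put

$$\widehat D=\{(x,s)\in D\times\mathbb R^3:h_i(x)\le s_i\le\mu,\ i=1,2,3\}, \tag{5.2}$$

$$T(x,s)=(0,\beta(x)),\qquad\widehat\eta\big((y,s'),(x,s)\big)=(\eta(y,x),\,s'-s). \tag{5.3}$$

The set $\widehat D$ is homeomorphic to $D\times[0,1]^3$. It is invex with respect to $\widehat\eta$ because the $h_i$ are preinvex. Every affine function of $s$ satisfies (2.1) with equality, which gives the required preinvexity.

If $(x,s)$ solved (5.1), then testing at $(y,h(y))$ would give

$$\langle\beta(x),h(y)\rangle\ge\langle\beta(x),s\rangle\ge\langle\beta(x),h(x)\rangle,\quad\forall y\in D. \tag{5.4}$$

This contradicts Theorem 4.4. □

Now consider a game with finitely many players. Player $i$ chooses $x_i\in D_i$ and pays $c_i(x_i,x_{-i})$, where $x_{-i}$ denotes the choices of the other players.

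**Theorem 5.2.** *Assume that* (i) *each $D_i$ is a nonempty compact convex subset of a Hausdorff locally convex space, and each $c_i$ is continuous;* (ii) *each $c_i(\cdot,x_{-i})$ is preinvex with respect to some kernel;* (iii) *each $c_i(\cdot,x_{-i})$ is subdifferentiable at every point of $D_i$. Then the game has a Nash equilibrium in pure strategies.*

*Without* (iii)*, the conclusion can fail for two players with Lipschitz costs and with kernels that do not depend on the opponent's choice.*

*Proof.* On $\prod_iD_i$, put

$$G(x,y)=\sum_i\big[c_i(y_i,x_{-i})-c_i(x_i,x_{-i})\big]. \tag{5.5}$$

The function $G(x,\cdot)$ is preinvex with respect to the product of the players' kernels. It is subdifferentiable at $x$, since the functionals in (2.3) can be added. Lemma 3.1 gives $\bar x$ with $G(\bar x,\cdot)\ge0$. Varying one coordinate at a time shows that $\bar x$ is a Nash equilibrium.

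For the second assertion, use the construction in Theorem 4.4. The first player chooses $x\in D$ and pays $f_a(x)$. The second chooses $a\in\mathbb D$ and pays $|a-q(x)|^2$, which is convex in $a$. At an equilibrium we would have $a=q(x)$, and $x$ would minimize $f_{q(x)}$. The proof of Theorem 4.4 shows that this is impossible. □
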